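\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed}
\newcommand{\veps}{\varepsilon}
\newcommand{\FN}[1]{\lVert #1\rVert_F^2}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks
\begin{document}

\title{Multiplicative Tensor-Train Approximation at Fixed Rank in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that, for fixed $r$ and $\veps$, a real tensor of order $N$ can be approximated by a tensor train with prescribed ranks at most $r$, to within a factor $1+\veps$ of the optimal squared Frobenius error, in time almost linear in $N$. The input is given as a tensor train of arbitrary ranks. The running time, counted in exact arithmetic, is polynomial in the input ranks and mode sizes and exponential in a polynomial of $r/\veps$. The prescribed ranks are not enlarged and no spectral gap is assumed. Standard tensor-train rounding guarantees a factor $N-1$. Earlier approximation schemes have additive error, enlarge the ranks, or take time exponential in $N$.
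\end{abstract}

\section{Introduction}
Low rank approximation is the main tool for computing with tensors of high order. Let $T\in\mathbb{R}^{n_1\times\dots\times n_N}$ with all $n_j\le n$. Its \emph{unfolding} $T^{\langle j\rangle}$ at \emph{cut} $j$ is the matrix whose rows are indexed by the first $j$ indices of $T$ and whose columns are indexed by the others. A \emph{tensor train}, or matrix product state, is a representation
\begin{equation}\label{eq:tt}
T(s_1,\dots,s_N)=A_1(s_1)A_2(s_2)\cdots A_N(s_N),\qquad A_j(s)\in\mathbb{R}^{D_{j-1}\times D_j},
\end{equation}
with $D_0=D_N=1$. The $D_j$ are its \emph{ranks}, and such a representation exists exactly when $\rank T^{\langle j\rangle}\le D_j$ for all $j$. Given target ranks $r_1,\dots,r_{N-1}\in\{1,\dots,r\}$, let
\[
\TT=\{X:\ \rank X^{\langle j\rangle}\le r_j\text{ for }1\le j<N\},\qquad \OPT(T)=\min_{X\in\TT}\FN{T-X}.
\]
The task is to find $X\in\TT$ whose error is close to $\OPT(T)$. For $N=2$ the Singular Value Decomposition (SVD) solves it exactly. The exact problem is NP-hard already for $N=3$ and $r=1$~\cite{hl13}.

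Our starting point is a note of Jaiswal and Kumar~\cite{jk20} on the case $N=2$. Length-squared sampling of rows was known to give an additive error $\veps\FN{T}$~\cite{fkv04}, which may be far larger than the optimum. They proved that for rank one, $O(1/\veps^4)$ samples give a multiplicative guarantee in expectation. They also observed that this breaks down at rank two, where a light direction can sit next to an arbitrarily heavy one. We ask the corresponding question in the setting where no exact algorithm is available: ``\emph{Can one get a multiplicative approximation at the prescribed ranks, for tensors of any order, at a price that depends essentially only on $r$ and $\veps$?}''

The natural method is to go through the cuts from left to right and keep the $r_j$ largest singular values at each. This is the standard rounding algorithm, and it has the following guarantee.

\begin{theorem}[Oseledets~\cite{o11}]\label{thm:svd}
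Given $T$ as a tensor train with ranks at most $R$, successive SVD truncations compute, in $O(NnR^3)$ operations, a tensor $X\in\TT$ with $\FN{T-X}\le(N-1)\cdot\OPT(T)$.
\end{theorem}

Light directions next to a heavy one are again the obstacle. Let $N$ be even, let all $r_j=2$, let $e_0,e_1,e_2$ be orthonormal, and for large $M$ take
\[
T=M\,\bigl(e_0\otimes e_0+M^{-1}e_1\otimes e_1\bigr)^{\otimes N/2}+\sqrt2\,e_2^{\otimes N}.
\]
Deleting the last term gives a member of $\TT$ with error $2$. Successive truncation keeps that term and pays at least $1$ at every odd cut, for a total of at least $N/2$. So the choices at different cuts must be coordinated, and they may involve singular values of very different sizes. We show that this can be done in time almost linear in $N$. As in Theorem~\ref{thm:svd}, we count exact operations on real numbers and charge the usual cost for an exact SVD.

\begin{theorem}[Main result]\label{thm:main}
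Let $0<\veps<1$ and $N\ge3$. There is a deterministic algorithm that, given $T$ as a tensor train with ranks at most $R$ and target ranks $r_j\le r$, outputs a tensor train $X\in\TT$ such that
\[
\FN{T-X}\le(1+\veps)\cdot\OPT(T).
\]
With $\kappa=r^3\veps^{-4}\log(2r/\veps)$, the number of operations is
\[
O(NnR^4)+N\cdot2^{O\left(\kappa\sqrt{\log N\log\log N}\right)}.
\]
For every $0<\gamma\le1$, the second term is at most $2^{O(\kappa^3/\gamma^2)}\cdot N^{1+\gamma}$.
\end{theorem}

The input format is the one in which rounding is needed in practice, since sums and products of tensor trains are tensor trains of larger rank. It also covers tensors with $z$ non-zero entries and sums of $z$ rank-one tensors, with $R\le z$. If $\norm{T}_F=1$, then $1-\OPT(T)$ is the largest squared overlap of $T$ with a unit vector in $\TT$. The theorem therefore approximates the smallest infidelity within a factor $1+\veps$, and in particular the largest fidelity within an additive $\veps$. We know of no earlier scheme for general prescribed ranks, even with additive error, whose time is polynomial in $N$ with an exponent independent of $r$ and $\veps$. The dependence on $r/\veps$ is large, so the theorem is about the complexity of the problem and not a practical method.

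\subsection{Related work}
Length-squared sampling was extended to tensors of constant order, with additive error, in~\cite{fkkv05}. Song, Woodruff and Zhong~\cite{swz19} and Mahankali, Woodruff and Zhang~\cite{mwz24} obtained multiplicative error for tensor trains by sketching. Their algorithms either enlarge the ranks or take time exponential in the order.

For unbounded order, the closest results come from quantum learning, where one has only copies of a state. Bakshi et al.~\cite{bbk25} find the best product state (the case $r=1$) with additive error $\veps$ in time $N^{\mathrm{poly}(1/\veps)}$. Cedillo Vayson de Pradenne and Cotler~\cite{cc26} obtain additive error for matrix product states and tree networks of prescribed rank, in time polynomial in $N$ when the other parameters are fixed. For an explicitly given target, they first compress it to ranks independent of $N$ while preserving its overlaps with all low rank states. They then run a dynamic program over discretised environments. We follow the same two-step plan. Our Lemma~\ref{lem:compress} is a multiplicative counterpart of their compression, and we prove it by the shrinking argument of Frequent Directions~\cite{l13,glpw16}. Our main new ingredient is Lemma~\ref{lem:forget}, together with the recursion built on it. From~\cite{jk20} we take the question and the idea of splitting into cases according to whether a singular value is large compared with the error. Our algorithm does not sample.

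\section{Rank-$r$ approximation}
We first describe the idea of the proof. A solution can be encoded as a sequence of positive semidefinite (psd) matrices, one for each cut. Each is obtained from the previous one by applying a fixed linear map and then discarding enough mass to meet the rank bound. After compression these matrices have size at most $D=O(r/\veps^2)$. A dynamic program that rounds them at every cut needs precision about $\veps/N$, and so takes time $(N/\veps)^{O(D^2)}$.

We instead split the sequence into $b$ blocks and recurse. To recurse on a block we must guess the matrix entering it. This takes $b^{O(D^2)}$ guesses, which by itself gains nothing. Suppose, however, that $c$ eigenvalues are known to be much larger than the error throughout. Where the optimal solution keeps one more eigenvalue of noticeable size, we pay for the expensive guess and continue with $c+1$. Since ranks are at most $r$, this happens at most $r+1$ times along a branch of the recursion. Where that eigenvalue becomes negligible, even at a single cut, the solution forgets its past. For the rest of the block it is then determined up to constant factors and a small additive term, and far fewer guesses suffice.

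We write $\ip{A}{B}=\tr A^\top B$, and $\norm{\cdot}$ is the operator norm. The $i$-th largest eigenvalue is $\lambda_i$, taken to be $0$ if $i$ exceeds the dimension. Logarithms are to base $2$. We often use that $W\preceq(\tr W)I$ for psd $W$, and that for psd $\Omega$,
\begin{equation}\label{eq:square}
(A+B)\Omega(A+B)^\top\preceq2A\Omega A^\top+2B\Omega B^\top.
\end{equation}

\paragraph{Paths.}
The case $T=0$ is trivial. By scaling and a sweep of QR decompositions~\cite{o11}, we may assume that $\norm{T}_F=1$ and $\sum_sA_j(s)A_j(s)^\top=I$ for every $j$ in~(\ref{eq:tt}). Put $r_N=1$ and define the adjoint maps
\[
\Phi_j(G)=\sum_sA_j(s)^\top GA_j(s),\qquad\Phi_j^*(K)=\sum_sA_j(s)KA_j(s)^\top.
\]
Both preserve the order $\preceq$. Moreover, $\Phi_j$ preserves the trace and $\Phi_j^*(I)=I$. For an interval $J=(p,q]=\{p+1,\dots,q\}$, let $\Phi_{p,q}=\Phi_q\circ\dots\circ\Phi_{p+1}$.

Let $G$ be a psd matrix of size $D_p$ and of any rank. A \emph{path} on $J$ from $G$ is a sequence $G_p=G,G_{p+1},\dots,G_q$ with
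\[
0\preceq G_j\preceq\Phi_j(G_{j-1}),\qquad\rank G_j\le r_j\qquad(j\in J).
\]
Its \emph{residual} is $E=\Phi_{p,q}(G)-G_q\succeq0$ and its \emph{loss} is $\tr E=\tr G_p-\tr G_q$. Losses add over consecutive intervals. Let $\opt_J(G)$ be the smallest loss of a path on $J$ from $G$.

\begin{lemma}\label{lem:paths}
$\OPT(T)=\opt_{(0,N]}(1)$. From any path on $(0,N]$ from $1$, one can compute in $O(Nn\max_jD_j^3)$ operations a tensor train $X\in\TT$ such that $\FN{T-X}$ is at most the loss of the path.
\end{lemma}
\begin{proof}
Let $L_j$ be the matrix with rows $A_1(s_1)\cdots A_j(s_j)$, so that $L_0=1$ and $L_N$ is $T$ written as a column. For every symmetric $P$,
\begin{equation}\label{eq:L}
L_j^\top(P\otimes I)L_j=\Phi_j(L_{j-1}^\top PL_{j-1}).
\end{equation}
Given $X\in\TT$, let $P_0=1$ and let $P_j$ project onto the column space of $X^{\langle j\rangle}$. Then $P_j\preceq P_{j-1}\otimes I$, so the matrices $L_j^\top P_jL_j$ form a path by~(\ref{eq:L}). Its loss is $\FN{T-P_NT}\le\FN{T-X}$.

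Conversely, given a path, we construct matrices $U_j$ with at most $r_j$ orthonormal columns such that $L_j^\top U_jU_j^\top L_j\succeq G_j$. Start with $U_0=1$. Let $C=(U_{j-1}\otimes I)^\top L_j$, so that $C^\top C\succeq G_j$ by~(\ref{eq:L}). The matrix $Y=G_j^{1/2}C^+$, where $C^+$ is the pseudoinverse, satisfies $YC=G_j^{1/2}$, $\norm{Y}\le1$ and $\rank Y\le r_j$. Let the columns of $V_j$ be an orthonormal basis of its row space. Then $C^\top V_jV_j^\top C\succeq C^\top Y^\top YC=G_j$, so we may take $U_j=(U_{j-1}\otimes I)V_j$. The tensor $X=U_NU_N^\top T$ is a scalar multiple of the tensor train formed by the $V_j$. It lies in $\TT$ and has error at most $1-G_N$. Only the small matrices $V_j$ and $U_j^\top L_j$ need to be computed.\qed
\end{proof}

A path is tied to its starting matrix. To change that matrix we use a second description of solutions. A \emph{dual path} on $J$ with psd terminal weight $K$ is a sequence $K_q=K,K_{q-1},\dots,K_p$ with
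\[
K_{j-1}=\Phi_j^*(H_j),\qquad0\preceq H_j\preceq K_j,\qquad\rank H_j\le r_j\qquad(j\in J).
\]
Its \emph{cost matrix} is $F=\Phi_{p,q}^*(K)-K_p$. All of $K_j$, $H_j$ and $F$ lie between $0$ and $\norm{K}I$.

\begin{lemma}\label{lem:dual}
Let $G$ and $K$ be psd.
\begin{enumerate}
\item[(a)] From a path from $G$ with residual $E$, one can compute a dual path with terminal weight $K$ and $\ip{G}{F}\le\ip{E}{K}$.
\item[(b)] From a dual path with terminal weight $K$ and cost matrix $F$, one can compute a path from $G$ with $\ip{E}{K}\le\ip{G}{F}$.
\end{enumerate}
Each computation uses $O(|J|)$ matrix operations.
\end{lemma}
\begin{proof}
Note that $\ip{E}{K}-\ip{G}{F}=\ip{G_p}{K_p}-\ip{G_q}{K_q}$.

(a) For $j=q,\dots,p+1$, set $H_j=K_j^{1/2}PK_j^{1/2}$, where $P$ projects onto the range of $K_j^{1/2}G_j$. Then
\[
\ip{G_{j-1}}{K_{j-1}}=\ip{\Phi_j(G_{j-1})}{H_j}\ge\ip{G_j}{H_j}=\ip{G_j}{K_j}.
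\]

(b) For $j=p+1,\dots,q$, set $M=\Phi_j(G_{j-1})$ and $G_j=M^{1/2}PM^{1/2}$, where $P$ projects onto the range of $M^{1/2}H_j$. Then $\ip{G_j}{K_j}\ge\ip{G_j}{H_j}=\ip{M}{H_j}=\ip{G_{j-1}}{K_{j-1}}$.\qed
\end{proof}

The following two minima are attained by compactness, and the lemma shows that they are equal:
\[
\Lambda_J(G,K):=\min_{\text{paths from }G}\ip{E}{K}=\min_{\text{dual paths with weight }K}\ip{G}{F}.
\]
Hence $\Lambda_J$ is monotone and homogeneous in each argument, and $\Lambda_J(G,I)=\opt_J(G)$. The second expression also gives, for $\alpha,\omega\ge0$,
\begin{equation}\label{eq:perturb}
0\preceq\hat G\preceq(1+\alpha)G+\omega I\ \Longrightarrow\ \Lambda_J(\hat G,K)\le(1+\alpha)\Lambda_J(G,K)+\omega D_p\norm{K}.
\end{equation}

\paragraph{Reducing the input ranks.}
For an integer $t\ge1$, the \emph{$t$-sweep} on $J$ from $G_p=G$ is the following process. For each $j\in J$ in turn, let $M_j=\Phi_j(G_{j-1})$ and $\delta_j=\lambda_{tr_j+1}(M_j)$. Obtain $G_j$ from $M_j$ by replacing each eigenvalue $\lambda$ with $\max(\lambda-\delta_j,0)$. Then $\rank G_j\le tr_j$, so the $1$-sweep is a path. For every $t$ we call $\tr G_p-\tr G_q$ the loss of the sweep.

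\begin{lemma}\label{lem:sweep}
The $1$-sweep has loss at most $(r+1)\opt_J(G)$. For $t\ge2$, the $t$-sweep has loss at most $2\opt_J(G)$ and satisfies $\sum_jr_j\delta_j\le\opt_J(G)/(t-1)$.
\end{lemma}
\begin{proof}
The psd matrix $\Delta_j=M_j-G_j$ has $\norm{\Delta_j}\le\delta_j$ and $\tr\Delta_j\ge(tr_j+1)\delta_j$. Take a dual path attaining $\Lambda_J(G,I)$. It has $\tr H_j\le r_j$, so
\[
\ip{G_{j-1}}{K_{j-1}}=\ip{G_j+\Delta_j}{H_j}\le\ip{G_j}{K_j}+r_j\delta_j.
\]
Summing over $j$ gives $\tr G_p-\opt_J(G)\le\tr G_q+\sum_jr_j\delta_j$. Therefore
\[
\sum_j(tr_j+1)\delta_j\le\tr G_p-\tr G_q\le\opt_J(G)+\sum_jr_j\delta_j.
\]
In particular $\sum_j((t-1)r_j+1)\delta_j\le\opt_J(G)$. Substituting this into the right-hand side gives all the claims.\qed
\end{proof}

\begin{lemma}\label{lem:compress}
In $O(NnR^3)$ operations one can compute a tensor train $T'$, with ranks at most $\min(R,D)$ where $r\le D=O(r/\veps^2)$, such that every $X\in\TT$ with $\FN{T'-X}\le(1+\frac{\veps}{12})\OPT(T')$ satisfies $\FN{T-X}\le(1+\veps)\OPT(T)$.
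\end{lemma}
\begin{proof}
Write $\OPT=\OPT(T)$. Let $t=1+\lceil1152/\veps^2\rceil$ and $D=tr$, and run the $t$-sweep on $(0,N]$ from $1$. We define contractions $\mathcal S_j$ with $L_j^\top\mathcal S_j^\top\mathcal S_jL_j=G_j$, starting from $\mathcal S_0=1$. By~(\ref{eq:L}), $C_j=(\mathcal S_{j-1}\otimes I)L_j$ satisfies $C_j^\top C_j=M_j$. Write its SVD as $\sum_i\sqrt{\lambda_i}\,u_iv_i^\top$. Let $S_j$ have the rows $\sqrt{1-\delta_j/\lambda_i}\,u_i^\top$ for $\lambda_i>\delta_j$, and put $\mathcal S_j=S_j(\mathcal S_{j-1}\otimes I)$. Define $T'=\mathcal S_N^\top\mathcal S_NT$. This is a scalar multiple of the tensor train formed by the $S_j^\top$, and it is zero if some $S_j$ has no rows. Since $0\preceq\mathcal S_N^\top\mathcal S_N\preceq I$, Lemmas~\ref{lem:paths} and~\ref{lem:sweep} give
\[
\FN{T-T'}\le\FN{T}-\FN{\mathcal S_NT}=1-G_N\le2\,\OPT.
\]

For a tensor $Y$, let $Y_j=(I-S_j^\top S_j)^{1/2}(\mathcal S_{j-1}\otimes I)Y^{\langle j\rangle}$, and define $T_j$ in the same way. The quantity $\ip{\mathcal S_jT^{\langle j\rangle}}{\mathcal S_jY^{\langle j\rangle}}$ drops by exactly $\ip{T_j}{Y_j}$ at step $j$, and likewise with $Y$ in place of $T$. Hence
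\[
\ip{T-T'}{Y}=\sum_j\ip{T_j}{Y_j},\qquad\sum_j\FN{Y_j}\le\FN{Y}.
\]
Now $T^{\langle j\rangle}$ is $L_j$ times a matrix with orthonormal rows, so $\norm{T_j}^2=\max_i\min(\lambda_i,\delta_j)\le\delta_j$. If $Y$ is a difference of two members of $\TT$, then $\rank Y_j\le2r_j$. Cauchy--Schwarz and Lemma~\ref{lem:sweep} then give
\[
|\ip{T-T'}{Y}|\le\sum_j\sqrt{2r_j\delta_j}\,\norm{Y_j}_F\le\frac{\veps}{24}\sqrt{\OPT}\,\norm{Y}_F.
\]
Let $X^*$ be optimal for $T$. The triangle inequality gives $\FN{T'-X^*}\le6\,\OPT$. Thus $\FN{T'-X}\le12\,\OPT$ and $\norm{X-X^*}_F\le6\sqrt{\OPT}$. Finally,
\begin{align*}
\FN{T-X}-\OPT&=\FN{T'-X}-\FN{T'-X^*}-2\ip{T-T'}{X-X^*}\\
&\le\tfrac{\veps}{2}\OPT+\tfrac{\veps}{2}\OPT,
\end{align*}
as required.\qed
\end{proof}

\paragraph{The recursion.}
If $T'=0$ we output $0$. Otherwise we normalise $T'$ as above, and from now on the maps $\Phi_j$ are those of $T'$. Each is stored as a matrix of size at most $D^2\times D^2$. By appending modes of size one we may assume that $N$ is a power of two. An interval is \emph{dyadic} if it has the form $(i2^k,(i+1)2^k]$. Our parameters are
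\[
g=1+\log N,\qquad\eta=\frac{\veps}{36g},\qquad Q=\Bigl\lceil\frac{100Dg}{\eta}\Bigr\rceil,\qquad b=2^{\lceil\log Q+\sqrt{g\log Q}\,\rceil}.
\]
In particular $b\ge Q\ge100\max(D,g,1/\eta)$.

We guess matrices from the following nets. Let $0<\zeta<1$ and $0\preceq Y\preceq I$. Form $\lceil Y\rceil_\zeta$ by rounding the entries of $Y$ symmetrically to nearest multiples of $\zeta/(2D)$ and adding $\frac{\zeta}{2}I$. Then $Y\preceq\lceil Y\rceil_\zeta\preceq Y+\zeta I$. Let $\mathcal Y(\zeta)$ be the set of symmetric matrices on this shifted grid that lie between $0$ and $(1+\zeta)I$. It has at most $(9D/\zeta)^{D^2}$ elements. For psd $Z$, put $\mathcal N(Z,\zeta)=\{Z^{1/2}YZ^{1/2}:Y\in\mathcal Y(\zeta)\}$. Then
\begin{equation}\label{eq:net}
0\preceq G\preceq Z\ \Longrightarrow\ G\preceq\hat G\preceq G+\zeta Z\ \text{ for some }\hat G\in\mathcal N(Z,\zeta).
\end{equation}
Let $\mathcal H=\{Y/(1+\eta):Y\in\mathcal Y(\eta)\}$, so that $0\preceq H\preceq I$ for $H\in\mathcal H$. Nets are always taken in the dimension of the relevant cut. Finally, $[\rho]_{>\theta}$ denotes the psd matrix $\rho$ with all eigenvalues that are at most $\theta$ replaced by zero.

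The procedure below takes a psd matrix $G$, a dyadic interval $J=(p,q]$ and a counter $c$. It returns a list of paths on $J$ from $G$. A list is needed because the value of the mass leaving $J$ depends on later decisions. Note that the recursive calls are shared by all $H\in\mathcal H$.

\begin{framed}
\noindent{\tt Fit}$(G,J,c)$
\begin{enumerate}
\item If $|J|=1$, return for each $H\in\mathcal H$ a path minimising $\ip{E}{H}$. Otherwise, if $c>r$, return the empty list.
\item Run the $1$-sweep and let $\sigma$ be its loss divided by $r+1$. If $\sigma=0$, return this path.
\item Let $\rho_j=\Phi_{p,j}(G)$ for $p\le j\le q$, and let $\theta=bQ^2\sigma$. Split $J$ into dyadic \emph{blocks} of length $\max(1,|J|/b)$.
\item For every block $(u,v]$ and every dyadic $(x,y]\subseteq(u,v]$:
\begin{itemize}
\item (\emph{Fine calls}) Call {\tt Fit}$(\hat G,(x,y],c+1)$ for all $\hat G\in\mathcal N(\rho_x,b^{-11})$.
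\item (\emph{Coarse calls}) Let $\tilde G_x=\Phi_{u,x}([\rho_u]_{>\theta})$. For each $w=2^i\sigma/b$ with $1\le i\le\lceil\log(3Qb)\rceil$, call {\tt Fit}$(\hat G,(x,y],c)$ for all $\hat G\in\mathcal N(4\tilde G_x+9wI,Q^{-4})$.
\end{itemize}
\item Return the paths {\tt Stitch}$(H)$ for $H\in\mathcal H$.
\end{enumerate}
\noindent{\tt Stitch}$(H)$
\begin{enumerate}
\item Store at cut $q$ the empty dual path with $K_q=H$.
\item For $x=q-1,\dots,p$:
\begin{itemize}
\item For each path returned by a call on an interval $(x,y]$, and each dual path stored at $y$, apply Lemma~\ref{lem:dual}(a) with terminal weight $K_y$. This extends the dual path back to $x$.
\item Group these extensions by $\lceil K_x\rceil_{b^{-11}}$. From each group, store at $x$ one that maximises $\ip{\rho_x}{K_x}$.
\end{itemize}
\item Take a dual path stored at $p$ that maximises $\ip{G}{K_p}$, and turn it into a path from $G$ by Lemma~\ref{lem:dual}(b).
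\end{enumerate}
\end{framed}

The minimiser in the first step of {\tt Fit} is $G_q=M^{1/2}PM^{1/2}$, where $M=\Phi_q(G)$ and $P$ projects onto the top $\min(r_q,D_q)$ eigenvectors of $M^{1/2}HM^{1/2}$. Indeed, every feasible $G_q$ equals $M^{1/2}YM^{1/2}$ for some $0\preceq Y\preceq I$ of rank at most $r_q$.

We say that a call is \emph{admissible} if $|J|=1$, or $c=0$, or $1\le c\le r$ and
\begin{equation}\label{eq:adm}
\lambda_c(\rho_j)\ge bQ^3\cdot\opt_J(G)\qquad\text{for all }j\in J.
\end{equation}
The \emph{height} of $J$ is $\ell=\lceil\log_b|J|\rceil\le g-1$. Put $\veps_\ell=3\eta(\ell+1)$, which is at most $\veps/12$.

\begin{lemma}\label{lem:fit}
Consider an admissible call of height $\ell$. For every $0\preceq K\preceq I$, the returned list contains a path whose residual satisfies $\ip{E}{K}\le\Lambda_J(G,K+\veps_\ell I)$.
\end{lemma}

The proof is by induction on $\ell$ and needs two further lemmas. For these, fix an admissible call with $\ell\ge1$ and $\sigma>0$, and fix $H\in\mathcal H$. Write $\veps'=\veps_{\ell-1}$. Let $(G_j^*)$ be a path attaining $\Lambda_J(G,H+(\veps'+\eta)I)$. Let $E^*$ be its residual, $m$ its loss, and $m_B$ its loss on a subinterval $B$.

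Lemma~\ref{lem:sweep} gives $\sigma\le\opt_J(G)\le(r+1)\sigma$. We also have $\eta m\le\Lambda_J(G,H+(\veps'+\eta)I)\le2\opt_J(G)$. Therefore
\begin{equation}\label{eq:m}
\sigma\le m\le Q\sigma,\qquad G_j^*\preceq\rho_j,\qquad\tr(\rho_j-G_j^*)\le m\qquad(p\le j\le q).
\end{equation}
If $c\ge1$, then~(\ref{eq:adm}) and~(\ref{eq:m}) give
\begin{equation}\label{eq:large}
\lambda_c(G_j^*)\ge\tfrac12bQ^3\sigma\ge2D\theta\qquad(j\in J).
\end{equation}
We call a cut $j\in J$ \emph{thin} if $\lambda_{c+1}(G_j^*)\le\sigma/(bD)$, and \emph{thick} otherwise. The next lemma says that after a thin cut, the unknown matrix $G_j^*$ is comparable to one that the algorithm knows.

\begin{lemma}\label{lem:forget}
Let $B=(u,v]$ be a block containing a thin cut $a$, let $w\ge m_B+2\sigma/b$, and let $\tilde G_j=\Phi_{u,j}([\rho_u]_{>\theta})$. Then for $a\le j\le v$,
\[
G_j^*\ \preceq\ 4\tilde G_j+9wI\ \preceq\ 8G_j^*+17wI.
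\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the pseudoinverse of $[\rho_u]_{>\theta}$, and let $E_u=\rho_u-G_u^*$. By~(\ref{eq:square}),
\[
\tilde G_u=\rho_u\Omega\rho_u\preceq2G_u^*\Omega G_u^*+2E_u\Omega E_u.
\]
Since $\Omega^{1/2}G_u^*\Omega^{1/2}\preceq\Omega^{1/2}\rho_u\Omega^{1/2}\preceq I$, we have $G_u^*\Omega G_u^*\preceq G_u^*$. Since $\norm{\Omega}\le1/\theta$, we have $\tr(E_u\Omega E_u)\le m^2/\theta\le\sigma/b$. Now apply $\Phi_{u,j}$, and recall that $\Phi_{u,j}(G_u^*)-G_j^*$ is psd with trace at most $m_B$. For $u\le j\le v$ this gives
\begin{equation}\label{eq:upper}
\tilde G_j\preceq2G_j^*+W_j,\qquad W_j\succeq0,\qquad\tr W_j\le2m_B+2\sigma/b\le2w.
\end{equation}
This proves the second inequality of the lemma.

For the first, let $P$ project onto the top $c$ eigenvectors of $G_a^*$, with $P=0$ if $c=0$, and let $\bar P=I-P$. As $a$ is thin, $\tr(\bar PG_a^*\bar P)\le\sigma/b$. With~(\ref{eq:upper}) this yields
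\[
\tr(\bar P\tilde G_a\bar P)\le2m_B+4\sigma/b\le2w.
\]
The matrix $\rho_a-\tilde G_a=\Phi_{u,a}(\rho_u-[\rho_u]_{>\theta})$ is psd with trace at most $D\theta$. Hence $\tilde G_a\succeq G_a^*-D\theta I$, and~(\ref{eq:large}) gives $P\tilde G_aP\succeq\frac12PG_a^*P$. Using~(\ref{eq:square}) with $P=I-\bar P$, we obtain
\[
G_a^*=PG_a^*P+\bar PG_a^*\bar P\ \preceq\ 2P\tilde G_aP+\bar PG_a^*\bar P\ \preceq\ 4\tilde G_a+W,
\]
where $W=4\bar P\tilde G_a\bar P+\bar PG_a^*\bar P$ is psd with trace at most $9w$. For $j\ge a$ it follows that $G_j^*\preceq\Phi_{a,j}(G_a^*)\preceq4\tilde G_j+9wI$.\qed
\end{proof}

We next show that the recursive calls cover the path $(G_j^*)$.

\begin{lemma}\label{lem:cover}
Let $\alpha=8Q^{-4}$. The interval $J$ can be partitioned into at most $b^8$ pieces such that, on each piece $J'=(x,y]$, the procedure makes an admissible call whose input satisfies
\begin{equation}\label{eq:input}
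G_x^*\preceq\hat G\preceq(1+\alpha)G_x^*+\omega_{J'}I,
\end{equation}
where $\omega_{J'}\ge0$ and $\sum_{J'}2D\omega_{J'}\le2m/Q$.
\end{lemma}
\begin{proof}
For any $\xi>0$, an interval of loss $m'$ can be partitioned into at most $2g+gm'/\xi$ dyadic pieces, each of which has length one or loss at most $\xi$. To see this, start from its usual partition into at most $2g$ dyadic intervals and keep halving any piece that violates the condition. The halved pieces of a given length are disjoint, so there are at most $m'/\xi$ of them.

Consider a block $B=(u,v]$ whose first thin cut is $a$. Partition $(u,a-1]$ with $\xi=\sigma/b^6$ and add the piece $(a-1,a]$. These are the \emph{fine pieces}. Partition $(a,v]$ with $\xi=\sigma/8$ into \emph{coarse pieces}. A block without a thin cut is partitioned entirely into fine pieces, with $\xi=\sigma/b^6$. There are at most $b$ blocks. By~(\ref{eq:m}), there are at most $3gb+gQb^6\le b^8/2$ fine pieces in total, and at most $2g+8gQ\le Q^2/10$ coarse pieces in each block. So there are at most $b^8$ pieces. Calls on pieces of length one are always admissible.

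\emph{Fine pieces.} By~(\ref{eq:net}) and~(\ref{eq:m}), some fine call has $G_x^*\preceq\hat G\preceq G_x^*+b^{-11}\rho_x$. Thus~(\ref{eq:input}) holds with $\omega_{J'}=b^{-11}m$, and these pieces contribute at most $2Db^{-3}m\le m/Q$ to the sum. Suppose that $|J'|>1$. Then all cuts of $J'$ are thick, which forces $c+1\le r$. By~(\ref{eq:perturb}),
\[
\opt_{J'}(\hat G)\le2\sigma b^{-6}+Db^{-11}m\le3\sigma b^{-6}.
\]
For $j\in J'$ we have $\Phi_{x,j}(\hat G)\succeq G_j^*$, and so
\[
\lambda_{c+1}(\Phi_{x,j}(\hat G))>\frac{\sigma}{bD}\ge bQ^3\cdot3\sigma b^{-6}.
\]
Hence the call is admissible.

\emph{Coarse pieces.} Let $w_B$ be the smallest value of $w$ tried by the procedure that is at least $m_B+2\sigma/b$. It exists because $m_B\le Q\sigma$. We have $w_B\le2m_B+4\sigma/b$, so $\sum_Bw_B\le6m$. By Lemma~\ref{lem:forget} and~(\ref{eq:net}), some coarse call satisfies~(\ref{eq:input}) with $\omega_{J'}=17Q^{-4}w_B$. These pieces contribute at most $(Q^2/10)\cdot34DQ^{-4}\cdot6m\le m/Q$ to the sum. If $|J'|>1$, then by~(\ref{eq:perturb}),
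\[
\opt_{J'}(\hat G)\le\sigma/4+102DQ^{-3}\sigma\le\sigma/2.
\]
Since $\Phi_{x,j}(\hat G)\succeq G_j^*$, the call is admissible by~(\ref{eq:large}), or trivially if $c=0$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:fit}]
A path of loss zero satisfies the claim, so we may ignore the case $\sigma=0$. Put $\veps'=\veps_{\ell-1}=3\eta\ell$. We show that for each $H\in\mathcal H$, the path returned for $H$ satisfies
\begin{equation}\label{eq:goal}
\ip{E}{H}\le\Lambda_J(G,H+(\veps'+\eta)I).
\end{equation}
This suffices. Given $K$, take $H=\lceil K\rceil_\eta/(1+\eta)$. Multiplying~(\ref{eq:goal}) by $1+\eta$ and using $\veps'+\eta\le1$ gives $\ip{E}{K}\le\Lambda_J(G,K+(\veps'+3\eta)I)$.

For $\ell=0$ the returned path is an exact minimiser, so~(\ref{eq:goal}) holds. For $\ell\ge1$ we follow the pieces of Lemma~\ref{lem:cover} from right to left. Let $J'=(x,y]$ be a piece and let $E'=\Phi_{x,y}(G_x^*)-G_y^*$, so that $\tr E'=m_{J'}$. Consider any dual path stored at $y$. It has $0\preceq K_y\preceq I$.

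The call attached to $J'$ is admissible and has smaller height. By induction and Lemma~\ref{lem:dual}(a), one of the extensions formed by {\tt Stitch} has a cost matrix $F'=\Phi_{x,y}^*(K_y)-K_x$ on $J'$ with
\begin{align*}
\ip{G_x^*}{F'}\le\ip{\hat G}{F'}&\le\Lambda_{J'}(\hat G,K_y+\veps'I)\\
&\le(1+\alpha)\bigl(\ip{E'}{K_y}+\veps'm_{J'}\bigr)+2D\omega_{J'}\\
&\le\ip{E'}{K_y}+(\veps'+2\alpha)m_{J'}+2D\omega_{J'}.
\end{align*}
The second line uses~(\ref{eq:perturb}) and~(\ref{eq:input}). Rearranging,
\begin{equation}\label{eq:step}
\ip{G_x^*}{K_x}\ge\ip{G_y^*}{K_y}-(\veps'+2\alpha)m_{J'}-2D\omega_{J'}.
\end{equation}
The extension stored from the same group has a weight $K_x'$ with $\ip{\rho_x}{K_x'}\ge\ip{\rho_x}{K_x}$ and $\norm{K_x'-K_x}\le b^{-11}$. By~(\ref{eq:m}),
\[
\ip{G_x^*}{K_x-K_x'}\le\ip{\rho_x-G_x^*}{K_x'-K_x}\le b^{-11}m.
\]
So~(\ref{eq:step}) holds for a stored dual path, with an additional error of $b^{-11}m$. Over all pieces, the errors add up to at most
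\[
(\veps'+2\alpha)m+2m/Q+b^{-3}m\le(\veps'+4/Q)m\le(\veps'+\eta)m.
\]
Thus the dual path chosen at $p$ has $\ip{G}{K_p}\ge\ip{G_q^*}{H}-(\veps'+\eta)m$. Its cost matrix $F$ on $J$ therefore satisfies
\[
\ip{G}{F}\le\ip{E^*}{H}+(\veps'+\eta)m=\Lambda_J(G,H+(\veps'+\eta)I).
\]
Lemma~\ref{lem:dual}(b) now gives~(\ref{eq:goal}).\qed
\end{proof}

It remains to bound the work, including the work spent in calls that are not admissible.

\begin{lemma}\label{lem:time}
The call {\tt Fit}$(1,(0,N],0)$ takes $N\cdot b^{O(rD^2)}$ operations.
\end{lemma}
\begin{proof}
The dyadic subintervals of $J$ have total length at most $g|J|$, and there are $O(Q)$ values of $w$. So the fine calls made directly by a call on $J$ have total length at most $f_1|J|$, and the coarse calls have total length at most $f_2|J|$, where
\[
f_1=b^{O(D^2)},\qquad f_2=Q^{O(D^2)}.
\]
Each returned list has $Q^{O(D^2)}$ paths, and $b^{O(D^2)}$ dual paths are stored at each cut. An extension is recorded with a pointer to the dual path that it extends. Hence the work in a call, apart from recursion, is $|J|\cdot b^{O(D^2)}$.

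The recursion has depth at most $h=\lceil\log_bN\rceil$. Every fine call increases $c$, and a call with $c>r$ does not recurse. So each branch contains at most $r+1$ fine calls. There are at most $2^{h+1}$ sequences of call types, so the total length of all calls is at most $N\cdot2^{h+1}f_2^{\,h}f_1^{\,r+1}$. Finally, $h\le1+\sqrt{g/\log Q}$ gives $Q^h\le b$, and hence $2^hf_2^{\,h}=b^{O(D^2)}$.\qed
\end{proof}

We can now prove Theorem~\ref{thm:main}. Compute $T'$ by Lemma~\ref{lem:compress} and form its maps $\Phi_j$. This takes $O(NnR^4)$ operations. Run {\tt Fit}$(1,(0,N],0)$, which is admissible, and take a returned path of smallest loss. By Lemma~\ref{lem:fit} with $K=1$, this loss is at most $(1+\veps/12)\opt_{(0,N]}(1)$. Lemma~\ref{lem:paths} turns the path into a member of $\TT$. After undoing the normalisation, we have $X\in\TT$ with $\FN{T'-X}\le(1+\veps/12)\OPT(T')$, and Lemma~\ref{lem:compress} gives the error bound.

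For the running time, $\log Q=O(\log(2r/\veps)+\log g)$ and $D=O(r/\veps^2)$ give
\[
rD^2\log b=O\bigl(\kappa\sqrt{\log N\log\log N}\bigr).
\]
This is $O(\kappa(\log N)^{2/3})$. The last statement of the theorem follows because $ax^{2/3}\le\gamma x+a^3/\gamma^2$ for all $a,x\ge0$.

\section{Conclusion and Open Problems}
A multiplicative approximation at the prescribed tensor-train ranks can be computed in time almost linear in the order, for fixed $r$ and $\veps$. The following questions are left open.
\begin{enumerate}
\item Does the result extend to tree tensor networks? Our proof uses the fact that each interval has a single incoming matrix on which the cost depends linearly. At a branching node the dependence is multilinear.
\item Can the dependence on $N$ be made exactly linear, and what is the right dependence on $r$ and $\veps$?
\item Can the algorithm be carried out with polynomially many bits of precision, in particular when $\OPT(T)$ is zero or very small?
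\item What can be achieved with sampling access in place of an explicit tensor train? By the rank-two example of~\cite{jk20}, a constant number of non-adaptive length-squared samples is not enough, even for matrices.
\end{enumerate}

\end{document}
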